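# A SHORT PROOF OF THE LINK BETWEEN ROBUST AND CHANCE-CONSTRAINED 0–1 PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note deals with chance-constrained 0–1 linear programs whose random coefficients lie in bounded intervals. Klopfenstein introduced a parameterized robust model for them and proved that, for suitable parameters, every optimal solution of the model is optimal for the chance-constrained program. A short proof of this theorem is given, with the same hypotheses. Once the robust constraints are centered at an optimal solution, the result follows from one sign inequality. The same argument identifies the robust feasible set: it consists of the points that, in every scenario, violate no constraint by more than that optimal solution does.

**Keywords.** Integer linear programming, chance constraints, robust optimization, interval data.

**Mathematics Subject Classification.** 90C10, 90C15.

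## 1. Introduction

When the coefficients of a linear program are uncertain, feasibility can be understood in two classical ways. A chance constraint asks that the solution be feasible with a prescribed probability [3]. A robust constraint asks that it be feasible throughout a prescribed set of scenarios (see *e.g.* [2]). If that set has large enough probability, the second requirement implies the first (see *e.g.* [5]). The robust model may, however, exclude all the optimal solutions of the chance-constrained problem.

For combinatorial problems, Klopfenstein and Nace [9] approached the chance-constrained knapsack problem through the robust model of [2], and obtained optimal solutions for two classes of instances. Robust methods for normally distributed weights followed in [4,6], and an exact branch-and-cut method is given in [8]. The result considered here is due to Klopfenstein [7, Theorem 3.1]. It concerns any 0–1 program with interval coefficients, under any joint distribution. It states that a certain family of robust problems always has a member whose optimal solutions are all optimal for the chance-constrained problem.

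The proof in [7] is the only one we know for this general statement. It introduces an auxiliary problem, constrained by all the scenarios in which a fixed optimal solution $x^*$ is feasible. These scenarios are described in normalized variables, and the auxiliary and robust problems are shown to have the same feasible set. Most of the work goes into one of the two inclusions. For each point and each row, a worst-case scenario is built in two cases, checked to be admissible, and evaluated.

Our aim is to give a direct proof. We keep the parameters of [7] (see Remark 3.1), and we need only the other inclusion, which is the last step of the proof there. Writing the robust constraints in terms of $x-x^*$ reduces this inclusion to a comparison of signs. The auxiliary problem, the normalized variables, the worst-case construction and its case analysis all disappear. The sign comparison is the familiar extreme-scenario argument of minmax regret optimization with interval data [1,10]. It is proved below in one line, and no result from the literature is used.

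## 2. Problems and formulations

### 2.1. Pure 0–1 programs

Let $I=\{1,\dots,n\}$ index the columns and $J=\{1,\dots,m\}$ the rows. Row $j$ of a matrix $A$ is written $A_j$. Inequalities, minima and positive parts are taken componentwise.

The data are a cost vector $c\in\mathbb R^n$, a vector $b\in\mathbb R^m$, a tolerance $\varepsilon\in[0,1)$, and two real $m\times n$ matrices $\underline A\le\overline A$. We set

$$\delta=\overline A-\underline A,\qquad \mathcal A=\{A \mid \underline A\le A\le\overline A\}.$$

The elements of $\mathcal A$ are called *scenarios*. A coefficient is *uncertain* if $\delta_{ji}>0$, and known exactly if $\delta_{ji}=0$. Given an arbitrary probability distribution $P$ on $\mathcal A$, the chance-constrained problem CCILP is

$$\max\big\{cx \;\big|\; P(Ax\le b)\ge 1-\varepsilon,\ x\in\{0,1\}^n\big\}. \tag{2.1}$$

For $I'\subseteq I$ and $\gamma\in[0,1]^m$, the robust problem RILP$(I',\gamma)$ maximizes $cx$ over $x\in\{0,1\}^n$ subject to

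$$\sum_{i\in I'}\underline A_{ji}x_i+\sum_{i\notin I'}\overline A_{ji}x_i+\min\Big\{\sum_{i\in I'}\delta_{ji}x_i,\ \gamma_j\sum_{i\in I'}\delta_{ji}\Big\}\le b_j,\qquad\forall j\in J. \tag{2.2}$$

This is model (3.1) of [7]. The exactly known coefficients, listed separately there, are covered here by $\underline A_{ji}=\overline A_{ji}$.

### 2.2. On mixed programs and separate chance constraints

Two variants are also considered in [7]. In the *mixed* variant, some variables need not be binary, provided that their coefficients are known exactly. We model it by replacing $\{0,1\}^n$, in both problems, with any set $X\subseteq\mathbb R^n$ whose points have $x_i\in\{0,1\}$ whenever column $i$ contains an uncertain coefficient.

In the *separate* variant, the joint constraint of (2.1) is replaced with

$$P(A_jx\le b_j)\ge1-\varepsilon_j,\qquad\forall j\in J, \tag{2.3}$$

where each $\varepsilon_j\in[0,1)$. Both variants are treated in Section 4.1.

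## 3. On the exactness of RILP for CCILP

**Theorem 3.1** (Klopfenstein [7])**.** *In the setting of Section 2.1, one can choose $I^*\subseteq I$ and $\gamma^*\in[0,1]^m$ so that every optimal solution of RILP$(I^*,\gamma^*)$ is optimal for CCILP.*

*Proof.* If CCILP is infeasible, take $I^*=\emptyset$ and any $\gamma^*$. Then (2.2) reads $\overline Ax\le b$, which is infeasible too, and there is nothing to prove.

Otherwise, let $x^*$ be optimal for CCILP and let $I^*=\{i\mid x_i^*=1\}$. Let $M$ be the matrix with the columns of $\underline A$ on $I^*$ and those of $\overline A$ elsewhere. For all $A\in\mathcal A$ and $x\in\{0,1\}^n$,

$$A(x-x^*)\le M(x-x^*), \tag{3.1}$$

because $x_i-x_i^*\le0\le A_{ji}-M_{ji}$ for $i\in I^*$, and both signs are reversed for $i\notin I^*$.

Set $h=\min\{b,\overline Ax^*\}$. As $\varepsilon<1$, some scenario satisfies $Ax^*\le b$, so $\underline Ax^*\le h\le\overline Ax^*$. We can therefore choose $\gamma_j^*\in[0,1]$ with $h_j=\underline A_jx^*+\gamma_j^*\delta_jx^*$. Since $\underline Ax^*=Mx^*$, the left-hand side of (2.2) is then $M_jx+\min\{\overline A_jx-M_jx,\ h_j-M_jx^*\}$. Thus the constraints of RILP$(I^*,\gamma^*)$ read

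$$\min\big\{\overline Ax,\ h+M(x-x^*)\big\}\le b. \tag{3.2}$$

Let $x\in\{0,1\}^n$ satisfy (3.2), and let $A$ be a scenario with $Ax^*\le b$. Then $Ax^*\le h$, and adding (3.1) gives $Ax\le h+M(x-x^*)$. We also have $Ax\le\overline Ax$, so (3.2) yields $Ax\le b$. Hence

$$P(Ax\le b)\ge P(Ax^*\le b)\ge1-\varepsilon.$$

Finally, $x^*$ itself satisfies (3.2), because $h\le b$. Every optimal solution of RILP$(I^*,\gamma^*)$ is therefore feasible for CCILP and has value at least $cx^*$. □

**Remark 3.1.** When $\delta_jx^*>0$, the parameter chosen above is

$$\gamma_j^*=\min\Big\{1,\ \frac{b_j-\underline A_jx^*}{\sum_{i\in I^*}\delta_{ji}}\Big\}.$$

When $\delta_jx^*=0$, any value will do. The formula printed in [7] divides by the sum of all the $\delta_{ji}$ in row $j$. This appears to be a misprint, since the rest of that proof uses the sum over $I^*$. The following example shows that the difference matters.

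**Example 3.1.** Maximize $2x_1+x_2+x_3$ over $\{0,1\}^3$ subject to

$$P(w_1x_1+x_2+w_3x_3\le2)\ge 1/2,$$

where $w_1$ is uniform on $[0,4]$ and $w_3$ is uniform on $[4,8]$. The optimal solution is $x^*=(1,0,0)$, and the constraint of RILP$(\{1\},\gamma)$ is

$$x_2+8x_3+\min\{4x_1,4\gamma\}\le2.$$

- With our value $\gamma=1/2$, the robust optimum is $x^*$.
- With the printed value $\gamma=1/4$, it is $(1,1,0)$, which is feasible with probability only $1/4$.

## 4. Consequences of the proof

### 4.1. The two variants

**Corollary 4.1.** *Theorem 3.1 holds with the separate constraints (2.3). It also holds for mixed programs, with joint or separate constraints, provided that the chance-constrained problem has an optimal solution.*

*Proof.* Under (2.3), the condition $\varepsilon_j<1$ gives $\underline A_jx^*\le b_j$ for each $j$, so $\gamma^*$ can be chosen as before. The argument following (3.2) applies to each row on its own. It shows that $A_jx^*\le b_j$ implies $A_jx\le b_j$, so $x$ inherits (2.3) from $x^*$.

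For a mixed program, take again $I^*=\{i\mid x_i^*=1\}$. On a column without uncertain coefficients, $\delta$ vanishes and the matrices $A$, $M$, $\underline A$, $\overline A$ coincide. Such a column contributes equally to both sides of every comparison between these matrices, whatever the value of its variable. All other variables are binary, so the proof applies unchanged. □

### 4.2. A description of the robust feasible set

The construction of $I^*$, $M$, $h$ and $\gamma^*$ uses only the inequality $\underline Ax^*\le b$. The resulting feasible set can be described without reference to these parameters.

**Proposition 4.1.** *Let $x^*\in\{0,1\}^n$ satisfy $\underline Ax^*\le b$, and build $I^*$ and $\gamma^*$ from it as in Section 3. A point $x\in\{0,1\}^n$ is feasible for RILP$(I^*,\gamma^*)$ if and only if*

$$(Ax-b)^+\le(Ax^*-b)^+,\qquad\forall A\in\mathcal A. \tag{4.1}$$

*Proof.* Suppose that $x$ satisfies (3.2). Let $A\in\mathcal A$ and $v=(Ax^*-b)^+$. Then $Ax^*-v\le h$, and adding (3.1) gives $Ax-v\le h+M(x-x^*)$. Also $Ax-v\le\overline Ax$. Hence $Ax-v\le b$, which gives (4.1) because $v\ge0$.

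Conversely, suppose that (4.1) holds. Let $B$ be the scenario with the columns of $\overline A$ where $x_i=1$ and those of $\underline A$ elsewhere. Then $Bx=\overline Ax$. Moreover, $B$ and $M$ agree on every column where $x_i\ne x_i^*$, so $B(x-x^*)=M(x-x^*)$.

Row $j$ of (3.2) needs checking only when $\overline A_jx>b_j$. In that case, (4.1) with $A=B$ forces $B_jx\le B_jx^*$. Thus $h_j+M_j(x-x^*)\le h_j\le b_j$. □

## 5. Conclusion

The theorem linking RILP to CCILP has been derived from the sign inequality (3.1), by centering the robust constraints at an optimal solution. The argument also explains why no assumption on the distribution is needed beyond its bounded support. By (4.1), each robust solution violates the constraints by no more than that optimal solution, scenario by scenario. As in [7], the parameters depend on an optimal solution of CCILP, so the result is an existence statement and gives no efficient way to find them.
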